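\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\var{var}
\DeclareMathOperator\cov{cov}
\DeclareMathOperator\sd{sd}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\HitT}{\mathrm{HitT}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\textbf{A Hoeffding Dichotomy for Countable State Markov Chains and its Applications to Random Walks on Graphs and Groups}}
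\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moulos proved a Hoeffding inequality for every irreducible Markov chain with finitely many states. We determine how far it extends to countable state spaces, including transient chains. For an irreducible chain whose nonzero transition probabilities are bounded away from zero, we prove a dichotomy: either the inequality holds uniformly over all starting states and all $[0,1]$-valued functions, or the worst-case variance of a sum of $n$ terms is of order $n^2$. We give two applications. Simple random walk on any infinite connected graph of bounded degree falls in the second case. A finitely supported irreducible random walk on an infinite group falls in the first case exactly when the group is virtually $\Z$ and the walk has positive speed. For every other such walk, the occupation time of some set obeys L\'evy's arcsine law. Its worst-case variance is therefore at least $(1/8-o(1))n^2$, and the constant $1/8$ is optimal.
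\end{abstract}

\section{Introduction}

Consider a Markov chain $\{X_k\}_{k\ge0}$ with an irreducible transition probability matrix $P$ on a countable set $S$, $|S|\ge2$. Write $\Pr_q$ for its law when $X_0$ has distribution $q$, and $\Pr_x$ when $X_0=x$. For a function $f$ on $S$ put $S_n(f)=\sum_{k=0}^{n-1}f(X_k)$. When $S$ is finite, Moulos~\cite{Moulos} proved that for all $q$ and all $f:S\to[0,1]$,
\begin{equation}\label{eqn:H}
\Pr_q\left(|S_n(f)-\E_q S_n(f)|\ge t\right)\le 2\exp\left\{-\frac{t^2}{2\kappa n}\right\},\qquad n\ge1,\ t>0,
\end{equation}
with $\kappa=\HitT(P)^2/4$. Here $\HitT(P)=\max_{x,y}\E_x T_y$ and $T_y=\inf\{k\ge0:X_k=y\}$. In Remark~1 of that paper he concludes that the technique is confined to finite state spaces, because the maximum hitting time of an infinite positive recurrent chain is infinite.

The sum in~\eqref{eqn:H} is centered at its own mean, so the inequality makes sense even when there is no stationary distribution. If the chain starts from a point, it can also be true. It holds for the biased walk on $\Z$ (Example~\ref{ex:biased}). For the unbiased walk it fails badly: by L\'evy's arcsine law~\cite{Levy}, the time spent on the positive half-line has variance $(1/8+o(1))n^2$. We show that these two examples display the only two possible behaviors. Let
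\[
V_n=\sup_{x\in S}\ \sup_{f:S\to[0,1]}\var_x S_n(f).
\]
If the nonzero entries of $P$ are at least $p>0$, then either~\eqref{eqn:H} holds with one finite $\kappa$ for all starting points and all $f$, or $V_n\ge cpn^2$ for all $n\ge1500$, where $c>0$ is universal (Corollary~\ref{cor:dichotomy}). No intermediate growth, such as $n^{3/2}$, can occur.

This follows from Theorem~\ref{thm:main}, which needs no lower bound on the entries of $P$, but also lets $q$ be supported on two neighboring states. For such starts it identifies the best $\kappa$ for each chain, up to a universal factor. It also shows that whenever~\eqref{eqn:H} holds, the Doob martingale used in~\cite{Moulos} has bounded increments, so that the same technique proves it with some constant.

Most Hoeffding inequalities for Markov chains assume convergence to equilibrium. This may be expressed by a spectral gap~\cite{Gillman,LP,FJS}, a mixing time~\cite{CLLM,Paulin}, Doeblin's condition~\cite{GO}, or a Wasserstein distance~\cite{SS}. Dedecker and Gou\"ezel~\cite{DG} also have a converse: for stationary irreducible aperiodic chains, sub-Gaussian concentration of all functions with bounded differences is equivalent to geometric ergodicity. Closest to our setting are Redig and V\"ollering~\cite{RV}. They need no stationary distribution, and they bound exponential moments in terms of the differences $\E_xS_n(f)-\E_yS_n(f)$, in continuous time. These differences are an input to their bounds, and our main task is to control them from a variance bound at a single time. The usual submultiplicativity of distances to equilibrium is unavailable here. We use instead Khas'minskii's lemma~\cite{Khas} and an absorption argument of the kind common in elliptic regularity theory.

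Our first application is to simple random walk on a connected graph with $N\le\infty$ vertices and degrees at most $d$. We prove that $V_n\ge cn^2/d$ whenever $1500\le n<\log N/(22\log 2d)$ (Theorem~\ref{thm:graphs}). Thus no infinite graph of bounded degree satisfies~\eqref{eqn:H} uniformly in the starting point. The nearest result we know is due to Fr\k{a}czyk and van Limbeek~\cite{FvL}: on such a graph, the laws of the $X_n$ cannot satisfy a Cheeger inequality uniformly in $n$ and in the starting point. That result is qualitative, while ours gives the order of the variance at every large time. Our proof uses entropy, as does that of Salez~\cite{Salez} on the curvature of sparse expanders.

Our second application is to finitely supported irreducible random walks on infinite groups, with no symmetry assumption. We prove that~\eqref{eqn:H} holds from a point exactly when the group is virtually $\Z$ and the walk has positive speed. For all other such walks there is a set whose occupation time obeys the arcsine law (Theorem~\ref{thm:groups}). Hence $V_n/n^2$ either tends to $0$ or has lower limit at least $1/8$, and the value $1/8$ is attained (Theorem~\ref{thm:sharp}). Dolgopyat, Lenci and N\'andori~\cite{DLN} proved laws of large numbers and arcsine laws for walks on $\Z^d$, for bounded functions that have averages over large boxes. For symmetric walks on amenable groups, our construction is a Gaussian version of the harmonic cocycles of Mok~\cite{Mok} and Korevaar and Schoen~\cite{KS}; see also~\cite{LeePeres,EO,ABGK}. Without symmetry such cocycles need not exist, and we have to determine when they do.

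\section{A Hoeffding Dichotomy for Irreducible Countable State Markov Chains}

Call two distinct states \emph{neighbors}, and write $x\sim y$, if $P(x,y)+P(y,x)>0$. Let $B(x,r)$ be the ball of radius $r$ in the resulting graph. An initial distribution is \emph{local} if it is supported on one state or on two neighbors. Some restriction on $q$ is needed, since on $\Z$ a mixture of two distant starting points produces variance $n^2/4$ for any nearest neighbor walk.

Let $\kappa(P)\in[0,\infty]$ be the least $\kappa$ such that~\eqref{eqn:H} holds for all local $q$ and all $f:S\to[0,1]$. The quantity that takes over the role of the maximum hitting time is
\[
\tau(P)=\inf\left\{m\ge1: W_m\le10^{-6}m^2\right\},\qquad W_m=\sup_{q\text{ local}}\ \sup_{f:S\to[0,1]}\var_q S_m(f).
\]
This is the first time at which the weak law of large numbers holds to a fixed accuracy. Finally, for a given $f$ let $u_n(x)=\E_xS_n(f)=\sum_{k<n}P^kf(x)$, and define
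\[
D(P)=\sup_{n\ge1}\ \sup_{f:S\to[0,1]}\ \sup_{x\sim y}|u_n(x)-u_n(y)|.
\]
Taking $n=1$ shows that $D(P)\ge1$, $W_1=1/4$ and $\tau(P)\ge2$. We often drop $P$ from the notation, and we have not tried to optimize numerical constants.

\begin{theorem}\label{thm:main}
For every irreducible $P$ on a countable state space with at least two states,
\[
2\cdot10^{-7}\,\tau\le\kappa\le514\,\tau,\qquad D\le2\tau,\qquad \kappa\le D^2.
\]
In particular $\kappa$, $\tau$ and $D$ are all finite or all infinite. If they are infinite, then $W_n>10^{-6}n^2$ for every $n$.
\end{theorem}

\begin{proof}
Let $\calF_k=\sigma(X_0,\dots,X_k)$, and note that
\begin{equation}\label{eqn:Doob}
\E(S_n(f)\mid\calF_k)=\sum_{j<k}f(X_j)+u_{n-k}(X_k),\qquad 0\le k\le n.
\end{equation}

\step{Step 1: two direct bounds.}
Given the past, each increment of the martingale~\eqref{eqn:Doob} lies in an interval of length $2D$. For local $q$ the same is true of the initial increment $u_n(X_0)-\E_qu_n(X_0)$. At most $n$ of these increments are nonzero, so the Azuma--Hoeffding inequality gives $\kappa\le D^2$. This is the argument of~\cite{Moulos}.

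Integrating~\eqref{eqn:H} gives $W_n\le4\kappa n$. Hence $\kappa\ge1/16$ and $\tau\le\lceil4\cdot10^6\kappa\rceil\le5\cdot10^6\kappa$.

From now on assume that $m=\tau$ is finite. Let $u$ be any bounded function with $|Pu-u|\le1$. Define
\[
\Delta_j=u(X_j)-Pu(X_{j-1}),\qquad M_k=\sum_{j=1}^k\Delta_j.
\]
Then $M_k$ is a martingale and $|u(X_k)-u(X_0)-M_k|\le k$. Put
\[
L=\sup_{x\sim y}|u(x)-u(y)|,\qquad \omega^2=\sup_x\E_xM_m^2,\qquad R=\max\{m,\,L+1,\,\omega\}.
\]
These are finite because $u$ is bounded, and $|\Delta_j|\le L+1\le R$. We will show that $R\le4m$.

\step{Step 2: an exponential moment.}
We claim that for all $x$,
\begin{equation}\label{eqn:exp}
\E_xe^{\theta M_k}\le e^{4\theta^2R^2},\qquad k\le m,\quad|\theta|\le\frac1{3R}.
\end{equation}
Let $\gamma(x)=\var_xu(X_1)$ and $Q_k=\sum_{j<k}\gamma(X_j)$, so that $\E_xQ_m=\E_xM_m^2\le R^2$ for every $x$. Summing over the last index first and using the Markov property,
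\[
\E_xQ_m^l\le l!\sum_{j_1\le\dots\le j_l<m}\E_x\left[\gamma(X_{j_1})\cdots\gamma(X_{j_l})\right]\le l!\,R^{2l}.
\]
Therefore $\E_xe^{4\theta^2Q_m}\le(1-4\theta^2R^2)^{-1}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\{2\theta M_k-4\theta^2Q_k\}$ is a supermartingale. The Cauchy--Schwarz inequality now gives $\E_xe^{\theta M_k}\le(1-4\theta^2R^2)^{-1/2}$. This implies~\eqref{eqn:exp}, because $(1-z)^{-1/2}\le e^z$ for $0\le z\le1/2$.

\step{Step 3: absorption.}
Fix $x$, and let $q$ be a local distribution supported on $x$ and at most one neighbor. Let $g$ be the function $u-u(x)$ truncated to $[-32R,32R]$. For $k<m$ we have $|u(X_k)-u(x)|\le|M_k|+2R$ under $\Pr_q$. Using $z_+^2\le e^z$, and~\eqref{eqn:exp} with $\theta=\pm1/(3R)$,
\[
\E_q\big(u(X_k)-u(x)-g(X_k)\big)^2\le\E_q(|M_k|-30R)_+^2\le18e^{4/9-10}R^2\le(0.036R)^2.
\]
Write $\sd$ for standard deviation. By the definition of $m$, we have $\sd_q(S_m(g)/m)\le0.064R$. So the average $Y=S_m(u)/m$ satisfies
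\begin{equation}\label{eqn:sd}
\sd_q(Y)\le R/10.
\end{equation}
We use this bound twice.

First let $q$ be uniform on $\{x,y\}$, where $y\sim x$. Then $\sd_q(Y)\ge\frac12|\E_xY-\E_yY|$, while $|\E_zY-u(z)|\le(m-1)/2$ for every $z$. Taking the supremum over $x\sim y$, we obtain
\begin{equation}\label{eqn:L}
L+1\le m+R/5.
\end{equation}

Next let $q$ be the point mass at $x$. Then $Y-u(x)$ is within $m/2$ of
\[
\frac1m\sum_{k<m}M_k=\sum_{j=1}^{m-1}\left(1-\frac jm\right)\Delta_j.
\]
The $\Delta_j$ are orthogonal, and $1-j/m\ge1/3$ for $j\le l=\lceil m/2\rceil$. Hence $\E_xM_l^2\le9(m/2+R/10)^2$ for every $x$. The Markov property gives $\omega^2\le2\sup_x\E_xM_l^2$, and so
\begin{equation}\label{eqn:omega}
\omega\le3\sqrt2\,(m/2+R/10)\le2.13\,m+0.43\,R.
\end{equation}

By~\eqref{eqn:L} and~\eqref{eqn:omega}, $R\le2.13\,m+0.43\,R$. Since $R$ is finite, $R\le4m$, and then $L\le2m$ by~\eqref{eqn:L}. For $f:S\to[0,1]$ the function $u=u_n$ is admissible, because $Pu_n-u_n=P^nf-f$. This proves $D\le2\tau$.

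\step{Step 4: blocks.}
Let $q$ be local and $n\ge m$. Split $[0,n)$ into at most $2n/m$ intervals $[a,b)$ of length at most $m$. For such an interval let $M$ be the martingale associated with $u=u_{n-b}$. By~\eqref{eqn:Doob},
\[
\E(S_n(f)\mid\calF_b)-\E(S_n(f)\mid\calF_a)=M_b-M_a+Z-\E(Z\mid\calF_a),
\]
where $Z=\sum_{k=a}^{b-1}P^{n-b}f(X_k)\in[0,m]$. Let $|\theta|\le1/(24m)$. We apply the Cauchy--Schwarz inequality, then~\eqref{eqn:exp} to $M_b-M_a$ and Hoeffding's lemma to $Z$. This bounds the conditional moment generating function of the increment at $\theta$ by $\exp\{128.25\,\theta^2m^2\}$. The initial increment lies in an interval of length $2m$, and contributes a factor of at most $\exp\{\theta^2m^2/2\}$. Therefore
\[
\log\E_q\exp\left\{\theta\big(S_n(f)-\E_qS_n(f)\big)\right\}\le257\,\theta^2mn.
\]
For $|\theta|>1/(24m)$ the same bound follows from $|S_n(f)-\E_qS_n(f)|\le n$. For $n<m$ it follows from Hoeffding's lemma. Chernoff's bound now gives $\kappa\le514m$.
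\end{proof}

If the transition probabilities are not too small, a start at two neighbors can be imitated by one step from a single state.

\begin{corollary}\label{cor:dichotomy}
Suppose that the nonzero entries of the irreducible matrix $P$ are at least $p>0$. Then $V_n\ge5\cdot10^{-7}pn^2$ whenever $1500\le n<\tau$. Consequently exactly one of the following holds, according to whether $\tau$ is finite or infinite.
\begin{enumerate}
\item[(a)] There is a finite $\kappa$ such that~\eqref{eqn:H} holds for all point masses $q$ and all $f:S\to[0,1]$.
\item[(b)] $V_n\ge5\cdot10^{-7}pn^2$ for every $n\ge1500$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $P(x,y)>0$. The conditional mean $\E_x(S_n(f)\mid X_1=y)=f(x)+u_{n-1}(y)$ is within $1$ of $u_n(y)$. It is also within $\sqrt{V_n/p}$ of $u_n(x)$. Conditioning on $X_0$, we get
\[
W_n\le V_n+\frac14\left(1+\sqrt{V_n/p}\right)^2\le\frac12+\frac{3V_n}{2p}.
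\]
For $1500\le n<\tau$ we have $W_n-1/2\ge\frac34\cdot10^{-6}n^2$, which gives the first claim. The two cases exclude each other because (a) implies $V_n\le4\kappa n$.
\end{proof}

\begin{example}\label{ex:biased}
Let $T$ be a finite stopping time, and let $\nu$ be the law of $X_T$ under $\Pr_x$. The sums of $f$ over $[0,n)$ and over $[T,T+n)$ differ by at most $T$. So, as in~\cite{Moulos},
\begin{equation}\label{eqn:shift}
|\E_xS_n(f)-\E_\nu S_n(f)|\le\E_xT.
\end{equation}
In particular $D\le\sup_{x\sim y}\min\{\E_xT_y,\E_yT_x\}$. Only hitting times between neighbors matter, and only in one direction. For the walk on $\Z$ that steps right with probability $\rho\in(1/2,1)$ and left otherwise, $\E_xT_{x+1}=1/(2\rho-1)$. Hence $\kappa\le(2\rho-1)^{-2}$, although $\HitT(P)=\infty$.
\end{example}

\begin{example}
The assumption on $p$ cannot be removed from Corollary~\ref{cor:dichotomy}. On the nonnegative integers let $P(0,k)$ be proportional to $k^{-3}$ and $P(k,k-1)=1$, for $k\ge1$. The chain is positive recurrent, so from $0$ its empirical distribution converges in total variation. From any other state it moves deterministically to $0$. Thus $V_n=o(n^2)$. However, the number of visits to $0$ has mean of order $n$ under $\Pr_0$, and equals $1$ with probability of order $n^{-2}$. So~\eqref{eqn:H} fails.
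\end{example}

\begin{remark}\label{rem:finite}
Suppose that $|u_n(x)-u_n(y)|\le H$ for all $n$, all $f:S\to[0,1]$ and all pairs of states. Then
\[
\var_qS_n(f)\le2\sum_{k<n}\cov_q\big(f(X_k),u_{n-k}(X_k)\big)\le nH/2,
\]
so $\tau\le10^6H$. For finite chains we may take $H=\HitT(P)$ by~\eqref{eqn:shift}. Theorem~\ref{thm:main} then gives $\kappa(P)=O(\HitT(P))$, in place of the quadratic dependence in~\cite{Moulos}.
\end{remark}

Hitting estimates are sufficient for~\eqref{eqn:H}. We next show that a hitting estimate is also necessary. Let $n\ge2$ be real and $\lambda=1-1/n$. Let $U$ be independent of the chain, with $\Pr(U\ge k)=\lambda^k$ for $k\ge0$, and put
\[
F(x,z)=\Pr_x(T_z\le U).
\]
The following theorem says that the endpoint of one trajectory is hit by an independent trajectory from the same start, with a probability that does not decay with $n$. The proof is a quantitative form of the link between entropy and the Green distance $-\log F$ found in~\cite{BHM}.

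\begin{theorem}\label{thm:hit}
Suppose that the nonzero entries of the irreducible matrix $P$ are at least $p>0$, and that $D<\infty$. Then for every $x$ and every $n\ge2$,
\begin{equation}\label{eqn:green}
\E_x\log\frac1{F(x,X_U)}\le2D\log\frac2p.
\end{equation}
If moreover $P$ has an invariant measure $\pi$ with $1\le\pi(z)\le d$ for all $z$, then
\begin{equation}\label{eqn:growth}
|B(x,r)|\le16\,dD\,(2/p)^{4D}\,r\qquad\text{for all }x\in S,\ r\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Let $K(x,z)=\Pr_x(X_U=z)$. Since $Kf=(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}u_j$,
\begin{equation}\label{eqn:TV}
\|K(x,\cdot)-K(y,\cdot)\|_{\mathrm{TV}}\le D/n\qquad\text{for }x\sim y.
\end{equation}
Suppose that $P(x,y)>0$. From $K\ge\lambda PK$ we see that $K(y,z)/K(x,z)\le2/p$ for all $z$. By convexity, $t\log t\le2\log(2/p)\,(t-1)_+$ for $0<t\le2/p$. Together with~\eqref{eqn:TV}, this gives
\begin{equation}\label{eqn:KL}
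\sum_zK(y,z)\log\frac{K(y,z)}{K(x,z)}\le\frac{2D}n\log\frac2p.
\end{equation}
The strong Markov property and the memorylessness of $U$ give $F(x,z)=K(x,z)/K(z,z)$. Therefore
\[
\log\frac1{F(X_0,X_U)}=\sum_{k<U}\log\frac{K(X_{k+1},X_U)}{K(X_k,X_U)}.
\]
Each term is at most $\log(2/p)$ and $\E U<\infty$, so we may take expectations term by term. Given $U>k$ and $X_0,\dots,X_{k+1}$, the state $X_U$ has law $K(X_{k+1},\cdot)$. Thus~\eqref{eqn:KL} bounds the conditional expectation of each term, and~\eqref{eqn:green} follows from $\E U=n-1$.

For~\eqref{eqn:growth} take $n=4Dr$ and $A=\{z:F(x,z)\ge(p/2)^{4D}\}$. By~\eqref{eqn:green} and Markov's inequality, $K(x,A)\ge1/2$. By~\eqref{eqn:TV}, $K(y,A)\ge1/4$ for all $y\in B(x,r)$. On the other hand $\sum_zF(x,z)\le\E(U+1)=n$, so $|A|\le n(2/p)^{4D}$. The invariance of $\pi$ now yields
\[
\tfrac14|B(x,r)|\le\sum_y\pi(y)K(y,A)=\pi(A)\le dn(2/p)^{4D}.\qedhere
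\]
\end{proof}

\section{Random Walks on Graphs and Groups}

\subsection{Setup}

Simple random walk on a connected graph moves to a uniformly chosen neighbor. If the degrees are at most $d$, the results above apply with $p=1/d$ and $\pi(x)=\deg(x)$.

For a random walk on an infinite group $G$ with identity $e$, we fix a finitely supported probability measure $\mu$ whose support generates $G$ as a semigroup, and set $P(x,xs)=\mu(s)$. Let $p$ be the least nonzero value of $\mu$, and let $|x|$ be the distance from $e$ to $x$. The \emph{speed} is the almost sure limit of $|X_n|/n$, which exists by subadditivity. The group is \emph{virtually} $\Z^k$ if it has a subgroup of finite index isomorphic to $\Z^k$. A function $h$ is \emph{harmonic} if $Ph=h$.

The \emph{arcsine law} is the distribution on $[0,1]$ with distribution function $\frac2\pi\arcsin\sqrt t$. Its variance is $1/8$. It is the law of the time in $[0,1]$ that a Brownian motion spends above zero~\cite{Levy}.

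\subsection{Graphs of Bounded Degree}

On a graph, a finite value of $D$ forces balls to grow exponentially, while Theorem~\ref{thm:hit} allows only linear growth. The two are compatible only if the graph is small.

\begin{theorem}\label{thm:graphs}
For simple random walk on a connected graph with $2\le N\le\infty$ vertices and degrees at most $d$, where $d\ge2$,
\[
\tau\ge\frac{\log N}{22\log2d}.
\]
Hence $V_n\ge5\cdot10^{-7}n^2/d$ whenever $1500\le n<\log N/(22\log2d)$. If the graph is infinite, this holds for every $n\ge1500$.
\end{theorem}

\begin{proof}
We may assume that $D<\infty$. Let $A$ be a finite set with $\pi(A)\le\pi(S)/2$, and let $\partial A$ be the set of edges leaving it. Take $f=1_A$, so that $u_j-Pu_j=1_A-P^j1_A$. When we sum this identity over $A$ against $\pi$, the edges inside $A$ cancel:
\[
\sum_{x\in A}\pi(x)\big(1-P^j(x,A)\big)=\sum_{x\in A,\ y\notin A,\ y\sim x}\big(u_j(x)-u_j(y)\big)\le D|\partial A|.
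\]
The Ces\`aro limit of $P^j(x,A)$ is $\pi(A)/\pi(S)\le1/2$, read as $0$ when $N=\infty$. Hence $|\partial A|\ge\pi(A)/(2D)$. Applying this to balls, and using $\pi(B(x,r+1))\ge\pi(B(x,r))+|\partial B(x,r)|$, we get
\[
\pi(B(x,r))\ge\min\left\{2^{r/(2D)},\,N/2\right\}.
\]

Put $\Lambda=(2d)^D\ge4$, and note that $4d^2\le\Lambda^2$ and $4D\le\Lambda$. By~\eqref{eqn:growth},
\[
\pi(B(x,r))\le16d^2D\Lambda^4r\le\Lambda^7r.
\]
Take $r=\lceil\Lambda^3\rceil$. The upper bound is then at most $2\Lambda^{10}$, whereas $2^{r/(2D)}\ge2^{2\Lambda^2}>2\Lambda^{10}$. Therefore $N\le4\Lambda^{10}\le(2d)^{11D}$. The claims follow from $D\le2\tau$ and Corollary~\ref{cor:dichotomy}.
\end{proof}

\begin{example}
The order of the bound on $\tau$ is optimal. Take a $d$-regular graph whose transition matrix has all nontrivial eigenvalues at most $d^{-1/4}$ in absolute value, such as a non-bipartite Ramanujan graph of large degree~\cite{LPS}. Then $|P^kf(x)-P^kf(y)|\le\min\{1,\sqrt N d^{-k/4}\}$. By Remark~\ref{rem:finite} and Theorems~\ref{thm:main} and~\ref{thm:graphs}, both $\tau$ and $\kappa$ are of order $\log N/\log d$. In contrast, from a stationary start the inequality holds on these graphs with a bounded constant~\cite{LP}.
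\end{example}

\begin{example}
The degree bound is needed. Take layers of sizes $2^j$, $j\ge0$, and join each vertex to all vertices of the adjacent layers. The walk advances one layer in expected time at most $5/3$, and it enters each new layer at a uniform vertex. Given neighbors in layers $j$ and $j+1$, apply~\eqref{eqn:shift} to each of them with the hitting time of layer $j+2$. This gives $D\le5$, so this infinite graph has $\kappa\le25$.
\end{example}

\subsection{Groups and the Arcsine Law}

On groups we can say exactly which walks satisfy Hoeffding's inequality, and exhibit the same obstruction in all the others.

\begin{theorem}\label{thm:groups}
Let $\mu$ be a finitely supported probability measure whose support generates the infinite group $G$ as a semigroup.
\begin{enumerate}
\item[(a)] If $G$ is virtually $\Z$ and the speed is positive, then $\kappa(P)<\infty$.
\item[(b)] Otherwise there is a set $A\subseteq G$ such that, under $\Pr_e$, the occupation fraction $S_n(1_A)/n$ converges in distribution to the arcsine law. In particular $\liminf_{n\to\infty}V_n/n^2\ge1/8$.
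\end{enumerate}
\end{theorem}

\begin{proof}
For $h:G\to\R$ and $g\in G$ let $h^g(x)=h(gx)-h(g)$, so that $(h^g)^s=h^{gs}$. Call a random function $h$ an \emph{invariant harmonic field} if:
\begin{itemize}
\item $h(e)=0$ and $h$ is harmonic, almost surely;
\item $h^g$ has the same law as $h$ for every $g\in G$;
\item $0<\sum_s\mu(s)\E h(s)^2<\infty$.
\end{itemize}

\step{Step 1: an invariant harmonic field yields the set in (b).}
Run the walk from $e$, independently of $h$. Then $h_k=h^{X_k}$ is a stationary Markov chain. For integers $j\ge0$ put
\[
\phi_j(h)=\sum_s\mu(s)\,h(s)^2\,1\{|h(s)|\ge j\}.
\]
By Birkhoff's theorem, $\frac1n\sum_{k<n}\phi_j(h_k)$ converges almost surely to a limit $\bar\phi_j$ with mean $\E\phi_j(h)$. The invariant events of a stationary Markov chain are almost surely determined by its initial state~\cite{Kakutani}, so $\bar\phi_j$ depends only on $h$. Moreover $\bar\phi_j\downarrow0$ almost surely as $j\to\infty$, and $\bar\phi_0>0$ with positive probability. By Fubini's theorem we can fix one harmonic function $h$ for which these limits hold for almost every trajectory, with $\bar\phi_j\downarrow0$ and $\sigma^2=\bar\phi_0\in(0,\infty)$.

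For this $h$, the process $h(X_k)$ is a martingale whose increments have conditional variances $\phi_0(h_k)$. The averages of these variances converge to $\sigma^2$, and $\bar\phi_j\downarrow0$ gives the conditional Lindeberg condition. These are the two hypotheses of the martingale invariance principle~\cite{Helland}. Hence $h(X_{\lfloor nt\rfloor})/(\sigma\sqrt n)$ converges to a standard Brownian motion. The time spent above zero is a continuous functional at almost every Brownian path, so the set $A=\{h>0\}$ works.

\step{Step 2: virtually abelian groups.}
Let $\Gamma\cong\Z^k$, $k\ge1$, be a normal subgroup of finite index. Let $\calA$ be the space of functions $u$ on $G$ for which there is a homomorphism $\ell:\Gamma\to\R$ with
\[
u(ax)=u(x)+\ell(a),\qquad a\in\Gamma,\ x\in G.
\]
Such functions have bounded differences between neighbors, and $\dim\calA=k+[G:\Gamma]$. The operator $P-I$ maps $\calA$ into the space of left $\Gamma$-invariant functions, which has dimension $[G:\Gamma]$. There are two cases.

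Suppose first that $\calA$ contains a nonconstant harmonic function $h$, normalized by $h(e)=0$. Then $h^g$ depends only on the coset $\Gamma g$. A uniformly chosen element of the finite orbit $\{h^g\}$ is an invariant harmonic field, so Step~1 gives the set in (b). We check that the hypothesis of (a) fails in this case. This is clear if $k\ge2$, so let $k=1$. We have $\ell\ne0$, since harmonic functions of the finite irreducible chain on cosets are constant. Hence $|x|\le C(1+|h(x)|)$ for some $C$. As $h(X_n)$ is a martingale with bounded increments, the speed is zero.

Suppose instead that the kernel of $P-I$ on $\calA$ consists of the constants. Counting dimensions shows that $k=1$ and that the map is onto. So some $u\in\calA$ satisfies $Pu-u=1$. Then $u(X_n)/n\to1$ almost surely, and the speed is positive. It remains to show that $D<\infty$, which gives (a) by Theorem~\ref{thm:main}.

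If $D=\infty$, then rescaling suitable functions $u_n$ produces functions $v_j$ with
\[
\sup_{x\sim y}|v_j(x)-v_j(y)|=1,\qquad\|Pv_j-v_j\|_\infty\to0.
\]
After a left translation and the subtraction of a constant, $v_j(e)=0$ and $|v_j|\ge1/2$ at some neighbor of $e$. A subsequence converges pointwise to a nonconstant Lipschitz harmonic function $h$. Let $a$ generate $\Gamma$. The function $w(x)=h(ax)-h(x)$ is harmonic, and it is bounded because $ax=xa^{\pm1}$ by normality. The successive visits of the walk to $\Gamma$ form an irreducible random walk on $\Z$, and such a walk has only constant bounded harmonic functions~\cite{CD}. By optional stopping, $w$ is constant on $G$. Thus $h\in\calA$, a contradiction.

\step{Step 3: amenable groups that are not virtually abelian.}
The matrix $P$ is doubly stochastic, so it is a contraction on $\ell^2(G)$, whose norm we denote by $\|\cdot\|$. For $\xi\in\ell^2(G)$ let
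\[
\calE(\xi)=\langle\xi,(I-P)\xi\rangle=\frac12\sum_s\mu(s)\,\|\xi(\cdot\,s)-\xi\|^2.
\]
The triangle inequality gives
\begin{equation}\label{eqn:translate}
\|\xi(\cdot\,g)-\xi\|\le|g|\sqrt{2\calE(\xi)/p},\qquad g\in G.
\end{equation}
We claim that there is no constant $C>0$ such that
\begin{equation}\label{eqn:sector}
\calE(\xi)\le C\|(I-P)\xi\|^2\qquad\text{for all }\xi\in\ell^2(G).
\end{equation}

Suppose that~\eqref{eqn:sector} holds. For $\epsilon>0$ let $J=((1+\epsilon)I-P)^{-1}=\sum_{k\ge0}(1+\epsilon)^{-k-1}P^k$. If $\xi=J\varphi$, then $\varphi=\epsilon\xi+(I-P)\xi$. Since $\calE\ge0$, this implies $\|(I-P)\xi\|\le\|\varphi\|$. Hence
\begin{equation}\label{eqn:resolvent}
\calE(J\varphi)\le C\|\varphi\|^2,\qquad\langle\varphi,J\varphi\rangle\le\epsilon\|J\varphi\|^2+C\|\varphi\|^2.
\end{equation}
Fix an integer $l\ge2C+2$. By amenability there is a finite nonempty set $\Phi$ with $\langle1_\Phi,P^k1_\Phi\rangle\ge\frac34|\Phi|$ for all $k<l$. For all small $\epsilon$ we then have $\langle1_\Phi,J1_\Phi\rangle\ge(C+1)|\Phi|$, and so $\epsilon\|J1_\Phi\|^2\ge|\Phi|$ by~\eqref{eqn:resolvent}. The function $J1_\Phi$ is a sum of $|\Phi|$ left translates of $\xi=J1_{\{e\}}$. With $c=1/|\Phi|$, we conclude that for all small $\epsilon$,
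\[
\|\xi\|^2\ge c/\epsilon,\qquad\|\xi\|_1=1/\epsilon,\qquad\calE(\xi)\le C.
\]

We now use the averaging argument of Coulhon and Saloff-Coste~\cite{CSC}. Let $\bar\xi$ be the average of $\xi(\cdot\,g)$ over $g\in B(e,r)$. Then $\|\bar\xi\|^2\le\|\bar\xi\|_\infty\|\bar\xi\|_1\le\|\xi\|_1^2/|B(e,r)|$. By~\eqref{eqn:translate},
\[
\sqrt{c/\epsilon}\le\|\xi-\bar\xi\|+\|\bar\xi\|\le r\sqrt{2C/p}+\frac1{\epsilon\sqrt{|B(e,r)|}}.
\]
For large $r$ take $\epsilon=cp/(8Cr^2)$. This gives $|B(e,r)|\le4/(c\epsilon)=O(r^2)$. By the theorems of Gromov~\cite{Gromov} and Bass~\cite{Bass}, an infinite finitely generated group of at most quadratic growth is virtually $\Z$ or virtually $\Z^2$. This contradiction proves the claim.

We may therefore choose $\xi_j\in\ell^2(G)$ with $\calE(\xi_j)=1$ and $\|(I-P)\xi_j\|\to0$. Let $\{Z_y\}_{y\in G}$ be independent standard Gaussian variables, and define
\[
h_j(x)=\sum_{y\in G}Z_y\big(\xi_j(yx)-\xi_j(y)\big).
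\]
Then $h_j(e)=0$, and the substitution $y\mapsto yg^{-1}$ shows that $h_j^g$ has the same law as $h_j$. Furthermore,
\[
\sum_s\mu(s)\E h_j(s)^2=2,\qquad\E\big(Ph_j(x)-h_j(x)\big)^2=\|(I-P)\xi_j\|^2\to0.
\]
By~\eqref{eqn:translate}, $\E h_j(x)^2\le2|x|^2/p$. So the covariances converge along a subsequence. The centered Gaussian field with the limiting covariance is an invariant harmonic field, and Step~1 applies.

\step{Step 4: non-amenable groups.}
We use the following facts about the Poisson boundary $(\Omega,\nu)$ from~\cite{KV}. It is a $G$-space with $\nu=\sum_s\mu(s)\,s\nu$, and the trajectory from $e$ determines a point $b\in\Omega$ with law $\nu$. The bounded harmonic functions are exactly the functions $h(g)=\int\psi\,d(g\nu)$ with $\psi$ bounded, and they satisfy $h(X_k)\to\psi(b)$ almost surely. If $G$ is non-amenable, some such $h$ is nonconstant.

We recall why $\nu$ then has no atoms. Otherwise the atoms of maximal mass form a finite set $\Omega_0$, which is $G$-invariant by the equation for $\nu$. The harmonic function of $\psi=1_{\Omega_0}$ is then constant, which forces $\nu(\Omega_0)=1$. So $\nu$ is invariant and every bounded harmonic function is constant, a contradiction.

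We can thus choose $\psi:\Omega\to[0,1]$ such that $\psi(b)$ has the arcsine law. The corresponding $h:G\to[0,1]$ satisfies $S_n(h)/n\to\psi(b)$ almost surely. Form a random set $A$ by including each $g$ independently with probability $h(g)$. The walk is transient, since it has a nonconstant bounded harmonic function. Averaging over both $A$ and the walk,
\[
\E\big(S_n(1_A)-S_n(h)\big)^2\le\sum_{j,k<n}\Pr_e(X_j=X_k)=O(n).
\]
The Borel--Cantelli lemma along the squares, followed by interpolation, gives $S_n(1_A)/n\to\psi(b)$ almost surely. By Fubini's theorem this holds for some fixed $A$.
\end{proof}

Finally we show that the constant in Theorem~\ref{thm:groups} cannot be raised. Among the walks in part (b), simple random walk on $\Z$ has asymptotically the smallest worst-case variance.

\begin{theorem}\label{thm:sharp}
For simple random walk on $\Z$, we have $V_n/n^2\to1/8$.
\end{theorem}

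\begin{proof}
The lower bound is Theorem~\ref{thm:groups}(b). For the upper bound we may start from $0$. Let $Z,Z'$ be standard Gaussian variables with correlation $\rho\in(0,1)$. Borell's inequality~\cite{Borell} states that, among sets $A,A'\subseteq\R$ of given Gaussian measures, $\Pr(Z\in A,Z'\in A')$ is maximized by half-lines $(-\infty,a]$ and $(-\infty,a']$. The derivative of $\Pr(Z\le a,Z'\le a')$ in $\rho$ is the joint density at $(a,a')$, which is at most $1/(2\pi\sqrt{1-\rho^2})$. Integrating in $\rho$, and writing $[0,1]$-valued functions as mixtures of indicators, we obtain
\begin{equation}\label{eqn:Borell}
\cov\big(\varphi(Z),\psi(Z')\big)\le\frac{\arcsin\rho}{2\pi}\qquad\text{for all measurable }\varphi,\psi:\R\to[0,1].
\end{equation}

Fix $0<s<t<1$, and let $j=\lfloor ns\rfloor$ and $k=\lfloor nt\rfloor$. Let $\eta,\eta'$ be uniform on $(-1,1)$, independent of each other and of the walk. By the local central limit theorem and Scheff\'e's lemma, $(X_j+\eta,X_k+\eta')/\sqrt n$ converges in total variation to the pair of values of a Brownian motion at times $s$ and $t$. This pair has correlation $\sqrt{s/t}$. By parity, $X_j$ is a function of $X_j+\eta$, and $X_k$ is a function of $X_k+\eta'$. Hence~\eqref{eqn:Borell} gives
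\[
\limsup_{n\to\infty}\ \sup_{f:\Z\to[0,1]}\cov\big(f(X_j),f(X_k)\big)\le\frac{\arcsin\sqrt{s/t}}{2\pi}.
\]
The covariances are bounded, so by Fatou's lemma,
\[
\limsup_{n\to\infty}\frac{V_n}{n^2}\le\frac1\pi\int_0^1\!\!\int_0^t\arcsin\sqrt{s/t}\;ds\,dt=\frac1\pi\cdot\frac12\cdot\frac\pi4=\frac18.\qedhere
\]
\end{proof}

\begin{remark}
For infinite graphs without a group structure, Theorem~\ref{thm:graphs} gives the right order of $V_n$, but with a constant that depends on the degree. We do not know whether $\liminf V_n/n^2\ge1/8$ for every infinite connected graph of bounded degree.
\end{remark}

\end{document}
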